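# Fixed Points of Looped Neural Networks: A Short Proof by Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped neural network applies one layer $f(x)=g(Wx+b)$ repeatedly. The main theorem of Ke, Li, Liang, Shi and Song (2024) derives $m$ fixed points, with geometric convergence, from a slope bound on $m$ disjoint invariant regions. Their proof combines a Jacobian estimate with the Banach fixed point theorem. We give a proof that uses neither. Each neuron sees only an interval of inputs, so one-variable calculus shows that the layer contracts with some constant $K<1$. Any minimizer of $\|x\|_\infty+\frac{2}{1-K}\|f(x)-x\|_\infty$ on the region is then a fixed point, by a single comparison. The theorem as printed omits conditions that its proof uses, and we show that it is false without them. With these restored, we obtain its entire conclusion with a better constant, for regions that may be unbounded and nonconvex.

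## 1 INTRODUCTION

When all layers of a network share their weights, a forward pass is an orbit of a single map, and the behavior of a very deep network depends on where that orbit settles. If the map contracts the whole space, all inputs settle at the same point [PR19]. A network whose limit depends on its initial state needs several fixed points.

Ke, Li, Liang, Shi and Song [KLL+24, Theorem 4.1] give a criterion for this. Their proof computes the Jacobian of the layer, converts the Jacobian bound into a contraction estimate along line segments, and invokes the Banach fixed point theorem with its error bounds. The last stage can be shortened by using a short proof of Banach's theorem, such as that of Palais [Pal07]. One must then still show that an orbit is Cauchy and identify its limit. This leads to our question:

> *Can the fixed points be exhibited directly, without a Jacobian and without first proving that an orbit converges?*

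They can. We write down a function $E$ that is at least $\|x\|_\infty$, and so attains a minimum on each region. The layer strictly decreases $E$ at every point of the region that it moves. Hence it cannot move a minimizer.

The statement needs a correction first, because **Theorem 4.1 of [KLL+24] is false as printed**. It allows arbitrary disjoint sets as regions, and its slope condition omits the bias. Its proof needs the regions to be nonempty and closed (for Banach's theorem) and convex (for the line segments), and it differentiates as if $b=0$. We assume that the regions are nonempty, closed and connected, and we include the bias. This covers every case in which the original argument is valid.

**Our contributions:**

- We prove the general theorem in three displayed inequalities, without citing any fixed point theorem (Theorem 4.1).
- The same proof weakens convexity to connectedness and improves the constant $c_i=1/(1-K_i)$ to $c_i=1$.
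- We show that none of the four corrections can be dropped (Proposition 4.4).
- We check that the corrected theorem supports the applications in [KLL+24]: a bound under noise (Corollary 4.5) and networks with $2^d$ attracting fixed points (Theorem 5.1).

**Roadmap.** Section 2 compares our proof with earlier ones and credits its ingredients. Section 3 sets up notation. Section 4 contains the theorem, whose entire proof is in Section 4.1. Section 5 treats two activation functions, and Section 6 concludes.

## 2 RELATED WORK

Section 2.1 concerns proofs of the contraction principle, and Section 2.2 its use for neural networks.

### 2.1 Fixed Point Iteration Methods

We know of no later proof devoted to the theorem of [KLL+24]. We therefore compare with what one gets by inserting the shortest proofs of Banach's theorem that we know into the original argument. Write $r(x)=\|f(x)-x\|$ for the residual. Once $f$ is known to be a $K$-contraction of a closed set, the following work remains to produce a fixed point.

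| Proof | Remaining work |
|---|---|
| Banach [Ban22] | Bound successive differences, sum a geometric series, apply the Cauchy criterion, pass to the limit in the recursion |
| Palais [Pal07] | Bound distances by residuals, apply this to two iterates, apply the Cauchy criterion, pass to the limit in the recursion |
| Boyd and Wong [BW68] | Show that the sets $\{r\le 1/n\}$ are nonempty, bound their diameters, apply Cantor's intersection theorem |
| Minimizing $r$ | Prove that $r$ grows at infinity or construct a compact invariant subset, take a minimizer $p$, compare $p$ with $f(p)$ |
| This paper | Take a minimizer $p$ of $E$, compare $p$ with $f(p)$ |

The first three arguments work in every complete metric space. Ours saves steps by using the finite dimension of the hidden state.

Its ingredients are classical. Minimizing $r$ is the standard proof of Edelstein's theorem on compact spaces [Ede62, Con], and for bounded regions our existence step offers nothing beyond it. The potential $r/(1-K)$ is the usual way to deduce Banach's theorem from Caristi's [Car76]. Adding a norm to force a minimum to exist is the idea behind Hiriart-Urruty's finite-dimensional proof [HU83] of Ekeland's principle [Eke74]. Our function $E$ combines these ideas, but we use none of those theorems. We have not seen this combination written down, although it may be folklore.

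### 2.2 Neural Networks as Fixed Point Iterations

Global contraction conditions for networks appear in [PR19], and in [EGT+19, JDPB21] for implicit models. Estimating an entrywise activation one coordinate at a time is standard in the latter works, where the slope is bounded on all of $\mathbb R$. Our first step localizes that estimate to a connected region.

For looped models, Fein-Ashley and Rashidinejad [FR26] obtain a local fixed point by applying Banach's theorem on a closed ball, and Labovich [Lab26] studies the size of the fixed point set. The closest work is [KLL+24], to which the criterion and both activation functions of Section 5 are due.

## 3 PRELIMINARY

We fix notation in Section 3.1, list our tools in Section 3.2, and recall the model in Section 3.3.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. For $v\in\mathbb R^d$, let $\|v\|=\|v\|_\infty=\max_j|v_j|$ and $\|v\|_1=\sum_j|v_j|$, so that $|\langle u,v\rangle|\le\|u\|_1\|v\|$. The $j$-th coordinate of a map $f$ is $f_j$, and its $L$-fold composition is $f^L$.

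### 3.2 Tools from Calculus

The proof uses three textbook facts.

- **Intermediate value theorem.** A continuous real function maps a connected set onto an interval.
- **Mean value theorem.** If $g:\mathbb R\to\mathbb R$ is differentiable and $s,t$ lie in an interval $J$, then $g(s)-g(t)=g'(\xi)(s-t)$ for some $\xi\in J$.
- **Extreme value theorem.** A continuous real function on a nonempty closed subset of $\mathbb R^d$ attains its minimum if its sublevel sets are bounded.

### 3.3 Looped Neural Networks

**Definition 3.1** (Looped neural network, [KLL+24, Definition 3.5]). Let $W\in\mathbb R^{d\times d}$ have rows $w_1,\dots,w_d$, let $b\in\mathbb R^d$, and let $g:\mathbb R\to\mathbb R$ be differentiable. The layer $f:\mathbb R^d\to\mathbb R^d$ and the $L$-layer network are given by
$$
f_j(x):=g(\langle w_j,x\rangle+b_j),\qquad \mathsf{NN}(x;W,b,L):=f^L(x).
$$
A point $p$ is a *fixed point* if $f(p)=p$.

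The layer is continuous because $g$ is. We do not assume that $g'$ is continuous.

## 4 MAIN RESULTS

Section 4.1 proves the general theorem. Section 4.2 justifies the corrections to its statement, and Section 4.3 adds noise.

### 4.1 General Theorem

**Theorem 4.1** (General result, corrected form of [KLL+24, Theorem 4.1]). *Let $f$ be as in Definition 3.1, and let $D_1,\dots,D_m\subseteq\mathbb R^d$ be pairwise disjoint, nonempty, closed and connected. Suppose that for each $i\in[m]$:*

- *$f(D_i)\subseteq D_i$.*
- *There is $K_i\in[0,1)$ with $|g'(\langle w_j,x\rangle+b_j)|\cdot\|w_j\|_1\le K_i$ for all $x\in D_i$ and $j\in[d]$.*

*Then:*

- *The layer has $m$ distinct fixed points $p_i\in D_i$, and $\mathsf{NN}(x;W,b,L)\to p_i$ as $L\to\infty$ for every $x\in D_i$.*
- *For every $x\in D_i$ and $L\ge0$,*
$$
\|\mathsf{NN}(x;W,b,L)-p_i\|\le K_i^L\,\|x-p_i\|.
$$

*Proof.* Fix $i$, and write $D=D_i$ and $K=K_i$.

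**Contraction.** Let $x,y\in D$ and $j\in[d]$. Since $D$ is connected, $J=\{\langle w_j,z\rangle+b_j:z\in D\}$ is an interval. The mean value theorem gives $\xi\in J$ with
$$
|f_j(x)-f_j(y)|=|g'(\xi)|\,|\langle w_j,x-y\rangle|\le|g'(\xi)|\,\|w_j\|_1\|x-y\|\le K\|x-y\|. \tag{1}
$$

**Existence.** Put $A=2/(1-K)$ and $E(x)=\|x\|+A\|f(x)-x\|$. Since $E$ is continuous and $E(x)\ge\|x\|$, it attains its minimum over $D$ at some $p$. With $\delta=\|f(p)-p\|$,
$$
E(p)\le E(f(p))\le(\|p\|+\delta)+AK\delta=E(p)-\delta, \tag{2}
$$
where the first step holds because $f(p)\in D$, the second uses the triangle inequality and (1) for the pair $f(p),p$, and the third is $1+AK=A-1$. Hence $\delta=0$, that is, $f(p)=p$.

**Convergence.** For $x\in D$, applying (1) $L$ times with $y=p$ gives
$$
\|f^L(x)-p\|\le K^L\|x-p\|, \tag{3}
$$
which tends to $0$. Set $p_i=p$. These points are distinct because the regions are disjoint. $\square$

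**Remark 4.2** (The original conclusion). The conclusion in [KLL+24] asks for some $\epsilon_i,c_i>0$ such that orbits starting in $D_i$ within $\epsilon_i$ of $p_i$ converge to $p_i$, with error at most $K_i^Lc_i\epsilon_i$ for $L\ge2$. By (3), this holds with $c_i=1$ for every $\epsilon_i>0$. The original proof takes $c_i=1/(1-K_i)$ and $\epsilon_i=\operatorname{diam}D_i$, which is finite only for bounded regions.

**Remark 4.3** (Regions that are not closed). Inequality (1) does not use closedness. Both (1) and invariance pass to $\overline{D_i}$ by continuity, so (2) and (3) give a fixed point $p_i\in\overline{D_i}$ that attracts all of $\overline{D_i}$. Closedness can therefore be replaced by disjointness of the closures. This condition is exact: if two closures meet, the orbit of a common point shows that the two fixed points coincide.

### 4.2 Necessity of the Corrections

Theorem 4.1 differs from the printed statement in four hypotheses. The next proposition shows that each is needed, even for the weaker conclusion in Remark 4.2.

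**Proposition 4.4** (Counterexamples). *The conclusion of [KLL+24, Theorem 4.1] can fail if any one of "nonempty", "closed" and "connected" is deleted from Theorem 4.1, or if $b_j$ is deleted from the slope condition.*

*Proof.* Take $d=1$ and $W=1$ throughout, and $b=0$ in the first three examples.

- **Nonempty.** Let $g(s)=s/2$, $D_1=\mathbb R$ and $D_2=\emptyset$. The other hypotheses hold with $m=2$, but there is only one fixed point.

- **Closed.** Use the same $g$ with $D_1=(-1,0)$ and $D_2=(0,1)$. Again $m=2$, and there is only one fixed point.

- **Connected.** Let $g(s)=-s+\frac{1}{2\pi}\sin(2\pi s)$ and $D_i=\{-i,i\}$ for $i=1,2$. At each integer $n$ we have $g(n)=-n$ and $g'(n)=0$, so the other hypotheses hold. But $g'(s)=\cos(2\pi s)-1\le0$, so $g(s)-s$ is strictly decreasing and there is only one fixed point.

- **Bias.** Let $g=\cos$, $b=-\pi/2$ and $D_1=[-\frac12,\frac12]$. Then $f=\sin$ maps $D_1$ into itself, and $|g'(x)|\le\frac12$ on $D_1$. The only fixed point is $0$. For $x\in(0,\frac12]$ the iterates are positive and decrease to $0$, so $f^{L+1}(x)/f^L(x)\to1$. Thus $f^L(x)$ is not $O(K^L)$ for any $K<1$. $\square$

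### 4.3 Perturbed Fixed Point Iteration

The scalar noise estimate of [KLL+24, Theorem 4.2] carries over to $d$ dimensions by the same recursion. As in its original proof, the perturbed orbit has to stay in the region.

**Corollary 4.5** (Bounded noise). *Under the hypotheses of Theorem 4.1, let $x^{(0)},x^{(1)},\ldots\in D_i$ satisfy $\|x^{(t)}-f(x^{(t-1)})\|\le\eta$ for all $t\ge1$. Then*
$$
\|x^{(t)}-p_i\|\le K_i^t\|x^{(0)}-p_i\|+\frac{\eta}{1-K_i}.
$$
*The last term is at most $20\eta$ when $K_i\le0.95$.*

*Proof.* By (1), $\|x^{(t)}-p_i\|\le K_i\|x^{(t-1)}-p_i\|+\eta$. The claim follows by induction on $t$, since $K_i\frac{\eta}{1-K_i}+\eta=\frac{\eta}{1-K_i}$. $\square$

## 5 CASE STUDY

We now check that both examples of [KLL+24, Section 5] satisfy the corrected hypotheses. Their weight matrices have ones on the diagonal and sufficiently small entries elsewhere.

**Theorem 5.1** (Polynomial and exponential activations). *Let $C$ and $g$ be one of the following:*

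- *$C=\sqrt{(15+\sqrt{65})/8}$ and $g(s)=-\frac25s^4+\frac85Cs^3+(\frac32-\frac{12}5C^2)s^2+(\frac85C^3-3C)s+1$.*
- *$C=-2.15$ and $g(s)=\exp\big(s^3-(2+3C)s^2+(3C^2+4C)s+\ln2\big)-1$.*

*Let $b=(C,\dots,C)$. For every $W$ sufficiently close to the identity, the layer has at least $2^d$ fixed points $p$, each with a neighborhood on which $\|f^L(x)-p\|\le0.85^L\|x-p\|$ for all $L\ge0$.*

*Proof.* Put $\varphi(s)=g(s+C)$, so that $f_j(x)=\varphi(\langle w_j,x\rangle)$. Let $I_a=[a-0.05,a+0.05]$. In each case we find two centers $a$, with disjoint intervals, such that
$$
|\varphi(a)-a|<0.005\qquad\text{and}\qquad|\varphi'|<0.85\ \text{ on }I_a. \tag{4}
$$

**Polynomial case.** Since $4C^4-15C^2+10=0$, expanding gives $\varphi(s)=\frac32s^2-\frac25s^4$. Take the centers $0$ and $1.4$, where $\varphi(0)=0$ and $\varphi(1.4)=1.40336$. On $I_0$ we have $|\varphi'|\le0.15$. On $I_{1.4}$, the derivative $3s-\frac85s^3$ decreases from $0.1134$ to $-0.5278$.

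**Exponential case.** Expanding gives $\varphi(s)=\lambda e^{s^3-2s^2}-1$ with $\lambda=2e^{C^3+2C^2}=2e^{-0.693375}\in(0.999,1)$. Take the centers $0$ and $-0.9$, where $\varphi(0)\in(-0.001,0)$ and $\varphi(-0.9)=\lambda e^{-2.349}-1\in(-0.905,-0.904)$. We have $|\varphi'(s)|\le|3s^2-4s|\,e^{s^3-2s^2}$. This is at most $0.21$ on $I_0$, and at most $6.51\,e^{-2.05}<0.85$ on $I_{-0.9}$.

By (4) and the mean value theorem, $|\varphi(s)-a|<0.005+0.85\cdot0.05<0.05$ on $I_a$. Choosing a center $a_j$ for each coordinate gives $2^d$ disjoint boxes $I_{a_1}\times\dots\times I_{a_d}$. When $W$ is the identity, every point $x$ of such a box satisfies
$$
|\varphi(\langle w_j,x\rangle)-a_j|<0.05,\qquad|\varphi'(\langle w_j,x\rangle)|\cdot\|w_j\|_1<0.85\qquad\text{for all }j\in[d].
$$
The left sides are continuous in $(W,x)$, and there are finitely many boxes, each compact. Both inequalities therefore persist for $W$ near the identity. The first says that $f$ maps each box into its interior, and the second is the slope condition. Theorem 4.1 now gives a fixed point in the interior of each box, with the stated bound on the whole box. $\square$

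## 6 CONCLUSION

Once its missing hypotheses are supplied, the theorem of [KLL+24] follows from the mean value theorem for the scalar activation and one comparison at a minimizer. The convergence of the network and its rate are then consequences of having a fixed point. The proof needs no Jacobian, series or Cauchy sequence, and it treats bounded and unbounded regions alike.
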